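# The error laws for which variable selection via multiple testing needs no leverage condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunea, Wegkamp and Auguste (2006) select among $p$ predictors by applying the Bonferroni or false discovery rate (FDR) method to the normal $p$-values of a least squares fit. They assume that the largest leverage is $o(p^{-2})$, and note that normal errors make this assumption unnecessary. We find all laws of i.i.d. finite variance errors with this property. Suppose that $p\to\infty$, that $n-p$ is at least of order $\log^2p$, and that the control value and the non-zero coefficients satisfy explicit size conditions. Then either procedure is consistent in all full rank designs if and only if the errors are strictly subgaussian and their tails are at most a constant multiple of the normal tail with the same variance. We also characterize the laws for which vanishing leverage suffices. The main tool is a Gaussian tail bound for weighted sums. It holds for every error law for which such a bound is possible, and its constant has the optimal order.

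*Keywords:* Bonferroni correction; False discovery rate; Leverage; Strictly subgaussian law; Tail comparison

## 1. Introduction

The Bonferroni method and the FDR method of Benjamini and Hochberg (1995) and Benjamini and Yekutieli (2001) turn a list of $p$-values into a set of rejections. In regression they yield a variable selector at the price of a single fit. Consider the model

$$Y=X\beta+\sigma\varepsilon,\qquad I_0=\{j:\beta_j\ne0\},\qquad p_0=|I_0|. \tag{1.1}$$

Here $X$ is a deterministic $n\times p$ matrix of rank $p<n$, and $\sigma>0$ is fixed. The $\varepsilon_i$ are independent with a law $F$ that has mean zero and variance one and does not depend on $n$.

Bunea, Wegkamp and Auguste (2006), henceforth BWA, studied when the selected set equals $I_0$ with probability tending to one. Their condition (A3) requires $p^2r\to0$, where $r$ is the largest diagonal entry of the hat matrix $H$. Since $r\ge p/n$, it forces $p=o(n^{1/3})$. Their Remark 2.2 observes that (A3) can be omitted when $F$ is normal.

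We determine how far that remark extends. Write $\bar\Phi=1-\Phi$ for the standard normal tail, and consider two conditions on a random variable $\xi$.

(E1) $\mathbb Ee^{u\xi}\le e^{u^2/2}$ for all real $u$.

(E2) For some $K<\infty$ and both signs, $\mathbb P(\pm\xi\ge x)\le K\bar\Phi(x)$ for all $x\ge0$.

A unit variance law satisfying (E1) is called strictly subgaussian; see Buldygin and Kozachenko (2000). Under conditions (B1)–(B3) below on the degrees of freedom, the control value and the signal, we show that the leverage condition can be dropped exactly when $F$ satisfies (E1) and (E2). For these laws $n-p$ may be of order $\log^2p$, and no smaller order suffices in general. For every other law we construct one-way layouts in which the probability of correct selection tends to zero. We also determine when the classical condition $r\to0$ (Huber, 1973) can replace (A3). There are strictly subgaussian laws for which it cannot.

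The accuracy of normal $p$-values in multiple testing has been studied by Fan et al. (2007) and Liu and Shao (2014), among others. That work uses moderate deviation theory, with many observations behind each statistic. Without a leverage condition there is no central limit theorem, and what is needed instead is an inequality

$$\mathbb P\Big(\sum_ia_i\varepsilon_i\ge t\Big)\le C\,\bar\Phi(t)\qquad\text{for all }t\ge0\text{ and all unit vectors }a. \tag{1.2}$$

The Chernoff bound from (E1) misses (1.2) by a factor of order $t$. For random signs, (1.2) was suggested by Efron (1969) and proved by Pinelis (1994). Bentkus and Dzindzalieta (2015) found the best constant, and Pinelis (2012) showed that $C$ can be replaced by $1+O(1/t)$. He et al. (2023) found the best constant for uniform variables. Talagrand (1995) restored the missing factor in Hoeffding's inequalities, whose exponent depends on the range of the summands.

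The work closest to ours is Bobkov and Götze (2024). They show that if a strictly subgaussian law has a *density* at most $K$ times the normal density, then its normalized sums have densities at most $\sqrt2K$ times the normal density. They also characterize when this factor tends to one, in terms of the points where (E1) is an equality or nearly so.

We prove that (1.2) holds if and only if (E1) and (E2) do, with no assumption of a density, symmetry or boundedness. In contrast with the density bound, the best constant over all laws satisfying (E1) and (E2) has order $Ke^{K^2/(8\pi)}$. For strictly subgaussian laws whose tails are asymptotically at most normal, we also compute the best constant as $t\to\infty$, uniformly over the weights. This settles when the asymptotically Gaussian bound known for random signs holds for other laws. It also identifies the symmetric laws for which the Bonferroni method asymptotically keeps its level in all designs with $p\to\infty$ and $(n-p)/\log^2p\to\infty$.

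Section 2 describes the procedures and gives the main results. Section 3 contains examples that separate the conditions. The two tail comparisons are proved in the Appendix.

## 2. Thresholding $p$-values in arbitrary designs

Let $(m_{ij})=(X^TX)^{-1}$, $\nu=n-p$ and $S^2=\mathrm{RSS}/\nu$. The $t$-statistics and $p$-values are $t_j=\hat\beta_j/(S\sqrt{m_{jj}})$ and $\pi_j=2\bar\Phi(|t_j|)$, with any convention when $S=0$. Fix a control value $q\in(0,1)$ and put $w_p=\sum_{i\le p}1/i$. Each procedure has critical values $c_i$ and an effective level $\alpha$:

$$\text{Bonferroni: }\ c_i=\frac qp,\quad\alpha=q;\qquad\quad\text{FDR: }\ c_i=\frac{iq}{pw_p},\quad\alpha=q\Big(1+\frac{p_0}{w_p}\Big).$$

Let $R=\max\{i:\pi_{(i)}\le c_i\}$ and $\hat I=\{j:\pi_j\le c_R\}$, with $\hat I$ empty if there is no such $i$. Let $V=|\hat I\setminus I_0|$, and define $z_i$ by $2\bar\Phi(z_i)=c_i$. Consistency means that $\mathbb P(\hat I=I_0)\to1$. For $p_0\ge1$ the definition gives

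$$\max_{j\in I_0}\pi_j\le c_{p_0}\ \Rightarrow\ \hat I\supseteq I_0,\qquad\quad\min_{j\notin I_0}\pi_j\le c_{p_0}\ \Rightarrow\ \hat I\ne I_0. \tag{2.1}$$

We have $(\hat\beta_j-\beta_j)/(\sigma\sqrt{m_{jj}})=a_j^T\varepsilon$, where $a_j$ is a unit vector in the column space of $X$. In particular, its squared coordinates are at most $r$. Since the normal hazard rate at $x\ge0$ is at most $x+1$,

$$\bar\Phi(t-y)\le e^{y(t+1)}\bar\Phi(t),\qquad0\le y\le t. \tag{2.2}$$

**Lemma 2.1.** *Let $F$ satisfy* (E1). *Then, for all $\delta>0$,*

$$\mathbb P(|S/\sigma-1|>\delta)\le\frac2{\nu\delta^2}. \tag{2.3}$$

*If also $\mathbb P(|a_j^T\varepsilon|\ge t)\le2\Lambda\bar\Phi(t)$ for all $j\notin I_0$ and $t\ge z_p/2$, then for $0<\delta\le1/2$,*

$$\mathbb P(V\ge1)\le\frac2{\nu\delta^2}+\Lambda\alpha\,e^{\delta z_1(z_1+1)}. \tag{2.4}$$

**Proof.** Expanding (E1) at zero gives $\mathbb E\varepsilon_1^3=0$ and $\mathbb E\varepsilon_1^4\le3$. Thus $\varepsilon^T(I-H)\varepsilon$ has mean $\nu$ and variance $2\nu+(\mathbb E\varepsilon_1^4-3)\sum_i(1-h_{ii})^2\le2\nu$. Chebyshev's inequality yields (2.3).

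Let $\Omega=\{|S/\sigma-1|\le\delta\}$ and $\Lambda'=\Lambda e^{\delta z_1(z_1+1)}$. By (2.2), $\mathbb P(\pi_j\le c_i,\Omega)\le\Lambda'c_i$ for all $i$ and all $j\notin I_0$. We now use the argument behind the inequality of Hommel (1983). Put

$$\psi(x)=\max\{1/k:\ 1\le k\le p-p_0,\ x\le c_{p_0+k}\},$$

with $\max\emptyset=0$. If $V=k\ge1$, then $R\le p_0+k$, so $\sum_{j\notin I_0}\psi(\pi_j)\ge1$. The function $\psi$ is a non-negative combination of the indicators of the intervals $[0,c_i]$. Hence $\mathbb P(V\ge1,\Omega)\le\Lambda'p\int_0^1\psi\le\Lambda'\alpha$. □

We allow $X$, $\beta$ and $q$ to depend on $n$, subject to the following assumptions.

(B1) $p\to\infty$ and $\liminf\nu/\log^2p>0$.

(B2) $\alpha\to0$.

(B3) For some fixed $\eta>0$ and all large $n$ with $p_0\ge1$,
$$\min_{j\in I_0}\frac{|\beta_j|}{\sigma\sqrt{m_{jj}}}\ge(1+\eta)z_{p_0}+\sqrt{2\log p_0}.$$

**Remark 2.2.** When $p\to\infty$, (B1) follows from BWA's condition (A1), that $p\le\sqrt n/\log n$. Likewise (B2) follows from their condition $(C_q)$, that $q\to0$, $q\ge e^{-n}$ and $pq/\log p\to0$.

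Condition (B3) replaces their (A2), that $\max_jm_{jj}\le1/\log n$, and is not implied by it. Some condition on the size of the coefficients is unavoidable. For example, take normal errors, $m_{jj}=1/\log n$, $p\sim n^{1/4}$ and a single non-zero coefficient $\beta_1=\sigma/2$. Then $t_1/\sqrt{\log n}\to1/2$ in probability while $\liminf z_1/\sqrt{\log n}\ge1/\sqrt2$, so selection fails.

**Remark 2.3.** The order $\log^2p$ in (B1) cannot be lowered, even for normal errors and orthogonal designs. Suppose that $p\to\infty$ and $\nu/\log^2p\to0$. Take $p_0=\lfloor p/2\rfloor$ and $\alpha=\exp\{-\log p/(8\sqrt\nu)\}\to0$. Eventually $pc_{p_0}\ge\alpha/2$ and $z_{p_0}^2\ge\log p$.

The event $S^2/\sigma^2\le1-1/(2\sqrt\nu)$ has probability bounded away from zero. Given such a value of $S$, the null $p$-values are independent. Because $e^{t^2/2}\bar\Phi(t)$ decreases, each is at most $c_{p_0}$ with probability at least $c_{p_0}\exp\{z_{p_0}^2/(4\sqrt\nu)\}\ge1/(2p\alpha)$. By (2.1), consistency fails however large the signal is.

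We next state the two tail comparisons. For $K\ge2$, let $\mathcal G(K)$ be the class of laws satisfying (E1) and (E2) with constant $K$. Its members have mean zero and variance at most one. Unit vectors may have any finite dimension.

**Theorem 2.4.** *Let $C(K)$ be the least constant such that $\mathbb P(\sum_ia_i\xi_i\ge t)\le C(K)\bar\Phi(t)$ for all $t\ge0$, all unit vectors $a$ and all independent $\xi_i$ with laws in $\mathcal G(K)$. There are absolute constants $c_*,C_*>0$ such that*

$$c_*Ke^{K^2/(8\pi)}\le C(K)\le C_*Ke^{K^2/(8\pi)},\qquad K\ge2.$$

*The tail bound with constant $C_*Ke^{K^2/(8\pi)}$ also holds if the $\xi_i$ are i.i.d., the law of $k^{-1/2}(\xi_1+\dots+\xi_k)$ lies in $\mathcal G(K)$, and $\max_ia_i^2\le1/(2k)$.*

The second comparison uses a stronger form of (E2), which every bounded law satisfies.

(E3) For both signs, $\limsup_{x\to\infty}\mathbb P(\pm\xi\ge x)/\bar\Phi(x)\le1$.

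For a non-degenerate law satisfying (E1), put

$$A(u)=\frac{u^2}2-\log\mathbb Ee^{u\xi}\ge0,\qquad v(u)=1-A''(u)>0,\qquad\mathcal Z=\{u:A(u)=0\}.$$

Let $d$ be the maximal span of the law, with $d=0$ for a non-lattice law. Put $\gamma(x)=x/(1-e^{-x})$, $\gamma(0)=1$, and

$$\ell(u)=\frac{\gamma(|u|d)}{\sqrt{v(u)}},\qquad L(F)=\sup_{u\in\mathcal Z}\ell(u).$$

Points of $\mathcal Z$ minimize $A$, so $v\le1$ on $\mathcal Z$. For a unit variance law, therefore, $L(F)=1$ exactly when $\mathcal Z=\{0\}$, or when $F$ is non-lattice and $v=1$ on $\mathcal Z$.

**Theorem 2.5.** *If $F$ has variance one and satisfies* (E1) *and* (E3), *then*

$$\limsup_{t\to\infty}\ \sup_{\|a\|=1}\frac{\mathbb P(\sum_ia_i\varepsilon_i\ge t)}{\bar\Phi(t)}=L(F)<\infty.$$

We can now characterize consistency. Write $Z_k=k^{-1/2}(\varepsilon_1+\dots+\varepsilon_k)$.

**Theorem 2.6.** *Fix either procedure, and let $F$ have mean zero and variance one.*

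(a) *The procedure is consistent for all sequences $(X,\beta,q)$ satisfying* (B1)–(B3) *if and only if $F$ satisfies* (E1) *and* (E2).

(b) *It is consistent for all such sequences with $r\to0$ if and only if $F$ satisfies* (E1) *and some $Z_k$ satisfies* (E2).

*In either part, if the condition on $F$ fails, there is a sequence of the stated kind with $\mathbb P(\hat I=I_0)\to0$, $X^TX=nI$, $p\le\sqrt n/\log n$ and $\beta\in\{0,1\}^p$. For the FDR procedure it also satisfies $(C_q)$.*

**Proof.** *Sufficiency.* Theorem 2.4 gives the hypothesis of Lemma 2.1 with a fixed $\Lambda$. In part (b) it does so once $r\le1/(2k)$. We have $c_1\ge\alpha/(2p^2)$ and $2\bar\Phi(t)\le e^{-t^2/2}$, so eventually $z_1(z_1+1)\le4\log(2p^2/\alpha)$. Take $\delta=y/\sqrt\nu$ with $y$ fixed. Then

$$\mathbb P(V\ge1)\le2y^{-2}+\Lambda\alpha^{1-4\delta}(2p^2)^{4\delta}.$$

The last term tends to zero by (B1) and (B2). As $y$ is arbitrary, $\mathbb P(V\ge1)\to0$.

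Now let $p_0\ge1$. Since $c_{p_0}\le\alpha/p$, we have $z_{p_0}\to\infty$. By (B3) and (2.1), $\hat I\supseteq I_0$ whenever

$$0<S\le(1+\eta/2)\sigma\quad\text{and}\quad\max_{j\in I_0}|a_j^T\varepsilon|\le\eta z_{p_0}/2+\sqrt{2\log p_0}.$$

The first event has probability tending to one by (2.3). By (E1), the second fails with probability at most $2\exp(-\eta^2z_{p_0}^2/8)$.

*Necessity.* Let $K_k=\sup_{x\ge0}\mathbb P(|Z_k|\ge x)/\{2\bar\Phi(x)\}\in[1,\infty]$. Integrating the tail gives

$$(\mathbb Ee^{u\varepsilon_1})^k\le\mathbb Ee^{|u|\sqrt k|Z_k|}\le2K_ke^{ku^2/2}. \tag{2.5}$$

Hence $K_k\to\infty$ if (E1) fails. Also $K_k=\infty$ if $Z_k$ violates (E2). In both parts we can therefore find sequences $k=k_l$ and $x=x_l\to\infty$ such that

$$\theta:=\mathbb P(|Z_k|\ge x)\quad\text{satisfies}\quad\theta/\bar\Phi(x)\to\infty,$$

with $k_l\to\infty$ in part (b). Take $p_0=\lceil\{\theta\bar\Phi(x)\}^{-1/2}\rceil$ and $p=2p_0$. Then $p\theta\to\infty$ and $p\bar\Phi(x)\to0$.

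Put $x'=x/(1+x^{-2})$. By (2.2), $\bar\Phi(x')\le e^2\bar\Phi(x)$ for $x\ge1$. Choose $q$ so that $z_{p_0}=x'$. Thus $q=2p\bar\Phi(x')$ for the Bonferroni method and $q=4w_p\bar\Phi(x')$ for the FDR method. In both cases (B2) holds, and in the second $pq/\log p\to0$.

For $n\ge pk$, use a one-way layout with $p-1$ cells of size $k$ and a last cell holding the remaining observations. The columns of $X$ are the cell indicators, scaled to length $\sqrt n$. Then $X^TX=nI$ and $r=1/k$. Set the first $p_0$ coefficients to zero and the others to one.

For fixed $l$, the law of large numbers and $\mathbb E\varepsilon^TH\varepsilon=p$ show that $S\to\sigma$ in probability as $n\to\infty$. We may thus let $l=l(n)\to\infty$ so slowly that $pk\le n$, $p\le\sqrt n/\log n$, $q\ge e^{-n}$, (B3) holds with $\eta=1$, and

$$\mathbb P\{0<S\le(1+x^{-2})\sigma\}\to1.$$

The null variables $a_j^T\varepsilon$ are independent copies of $Z_k$. With probability at least $1-(1-\theta)^{p/2}-o(1)\to1$, some null statistic therefore has $|t_j|\ge x'$. By (2.1), $\mathbb P(\hat I=I_0)\to0$. □

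Inequality (2.5) and the choice $a=(1)$ show that (1.2) implies (E1) and (E2). With Theorem 2.4, this proves the equivalence announced in Section 1. In the same way, the limit superior in Theorem 2.5 equals one for a centered unit variance law if and only if (E1) and (E3) hold and $L(F)=1$.

The last result concerns a fixed control value.

**Theorem 2.7.** *Consider the Bonferroni method with fixed $q\in(0,1)$, along sequences $(X,\beta)$ with $p\to\infty$ and $\nu/\log^2p\to\infty$.*

(a) *If $F$ satisfies* (E1) *and* (E3), *then $\limsup\mathbb P(V\ge1)\le L(F)q$. If $F$ is also symmetric, some such sequence has $\liminf\mathbb P(V\ge1)\ge1-e^{-L(F)q}$.*

(b) *For symmetric $F$, the bound $\limsup\mathbb P(V\ge1)\le q$ holds for all $q$ and all such sequences if and only if* (E1) *and* (E3) *hold and $L(F)=1$.*

**Proof.** By Theorem 2.5, (2.4) applies with $\Lambda=L(F)+o(1)$. Choosing $\delta$ with $\nu\delta^2\to\infty$ and $\delta\log p\to0$ gives the upper bound.

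Suppose next that $\theta/\{2\bar\Phi(x)\}\to\Lambda\in[1,\infty]$ along sequences $k_l$ and $x_l\to\infty$, where $\theta=\mathbb P(|Z_k|\ge x)$. Put $x'=x/(1+x^{-3})$ and $p=\lfloor q/\{2\bar\Phi(x')\}\rfloor$. By (2.2), $\bar\Phi(x')\sim\bar\Phi(x)$, so $p\theta\to\Lambda q$. Use the preceding layout with $\beta=0$. Let $l(n)$ grow so slowly that $pk\le\sqrt n$ and $\mathbb P\{0<S\le(1+x^{-3})\sigma\}\to1$. Then

$$\liminf\mathbb P(V\ge1)\ge1-e^{-\Lambda q}.$$

Under the assumptions of (a), symmetry and Lemma A.4 allow $\Lambda=L(F)$ by a diagonal choice; the central limit theorem covers the point $u=0$. If (E1) fails, (2.5) allows $\Lambda=\infty$. If (E3) fails for a symmetric $F$, then $k=1$ gives some $\Lambda>1$. Finally, $1-e^{-\Lambda q}>q$ for small $q$ whenever $\Lambda>1$. □

## 3. Some examples

Any law with non-zero skewness or positive excess kurtosis violates (E1). By Theorem 2.6(b), even $r\to0$ is insufficient for such errors.

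At the other extreme, let $F$ be bounded and symmetric, with even moments no larger than the normal ones. Random signs and the uniform law are examples. Comparing power series gives (E1) and $\mathcal Z=\{0\}$. Hence no leverage condition is needed, and $L(F)=1$. The following examples lie between these extremes.

**Example 3.1** (consistency in all designs, with an arbitrarily inflated level). For a large integer $b$, let $F_b$ put mass $\omega/2$ at each of $\pm b$, mass $(1-\omega b^2)/2$ at each of $\pm1$, and the rest at zero. Its variance is one. Its Laplace transform is $\cosh u+\omega D_b(u)$, where

$$D_b(u)=\cosh bu-1-b^2(\cosh u-1).$$

Choose

$$\omega=\omega_b=\inf_{u>0}\frac{e^{u^2/2}-\cosh u}{D_b(u)}.$$

The quotient tends to $2/(b^4-b^2)$ at zero, so $F_b$ is a probability law. It satisfies (E1), and the Chernoff bound gives $\omega_b\le2e^{-b^2/2}$.

For $u>0$ we have $0<D_b(u)\le\min(b^4u^4/24,1)e^{bu}$ and $e^{u^2/2}-\cosh u\ge u^4/12$. The quotient is therefore at least $2b^{-4}e^{-b}$ for $u\le1$. For $u\ge1$ it is at least $ce^{-b^2/2}e^{(u-b)^2/2}$, with $c>0$ absolute. It follows that, for large $b$,

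$$ce^{-b^2/2}\le\omega_b\le2e^{-b^2/2}, \tag{3.1}$$

and that the infimum is attained at some $u_b=b+O(1)$. Thus $u_b\in\mathcal Z$ and $L(F_b)\ge\gamma(u_b)\ge b-O(1)$.

Under (B1)–(B3), both procedures are consistent for $F_b$ in all designs. Yet by Theorem 2.7(a), the Bonferroni method with $q=0.05$ makes a false selection with limiting probability above $0.99$ in suitable designs, once $b$ is large.

**Example 3.2** (strict subgaussianity is insufficient, even if $r\to0$). Let $F=\sum_{l\ge1}2^{-l}F_{b_l}$, where $b_l=b_02^{l^2}$ and $b_0$ is a large integer. This mixture has variance one and satisfies (E1). By (3.1), for each fixed $k$,

$$\frac{\mathbb P(Z_k\ge b_l\sqrt k)}{\bar\Phi(b_l\sqrt k)}\ge(c2^{-l-1})^k\sqrt{2\pi k}\;b_l, \tag{3.2}$$

which tends to infinity with $l$. Hence no $Z_k$ satisfies (E2), and Theorem 2.6(b) provides an inconsistent sequence with $r\to0$.

**Example 3.3** (the two parts of Theorem 2.6 differ). Use the same mixture with $b_l=b_04^l$. By (3.2) with $k=1$, $F$ violates (E2). On the other hand, for $u\ge1$,

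$$e^{-A(u)}\le e^{u-u^2/2}+2\sum_l2^{-l}e^{-(u-b_l)^2/2}=O(u^{-1/2}),$$

as is seen by splitting the sum at $b_l=u/2$. The Chernoff bound gives

$$\mathbb P(Z_2\ge t)\le e^{-t^2/2-2A(t/\sqrt2)}=O(\bar\Phi(t)).$$

So $Z_2$ satisfies (E2). For this law a leverage condition is needed, and $r\to0$ is enough.

## Appendix A.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute, except in the proof of Theorem 2.5. Constants $C_T$ may also depend on $T$.

For $\xi$ satisfying (E1), define

$$\mu_u(dx)=e^{ux-u^2/2}\,\mathbb P(\xi\in dx),\qquad g_u(s)=\int e^{\mathrm isux}\mu_u(dx).$$

The measure $\mu_u$ has mass $e^{-A(u)}\le1$. After normalization it has mean $u-A'(u)$ and variance $v(u)$. By (E1),

$$\int e^{\theta(x-u)}\mu_u(dx)\le e^{\theta^2/2},\qquad\theta\in\mathbb R. \tag{A.1}$$

For a sum $\sum_ia_i\xi_i$ with $\|a\|=1$ and a level $t>0$, we discard zero weights and put $u_i=ta_i$. We write $\mu_i$ and $g_i$ for the objects attached to $(\xi_i,u_i)$, and set $G(s)=\prod_i|g_i(s)|$. This choice of tilt is the one used by Pinelis (2012) and by Bobkov and Götze (2024). With $\chi(y)=e^{-y}1\{y\ge0\}$,

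$$\mathbb P\Big(\sum_ia_i\xi_i\ge t\Big)=e^{-t^2/2}\int\chi\Big(\sum_iu_ix_i-t^2\Big)\prod_i\mu_i(dx_i). \tag{A.2}$$

**Lemma A.1.** *For independent $\xi_i$ satisfying* (E1) *and any $T>0$,*

$$\mathbb P\Big(\sum_ia_i\xi_i\ge t\Big)\le e^{-t^2/2}\,\frac{\gamma(2\pi/T)}{2\pi}\int_{-T}^TG(s)\,ds.$$

**Proof.** Graham and Vaaler (1981) construct a continuous integrable function $B_T\ge\chi$ whose Fourier transform $\int e^{-\mathrm isy}B_T(y)\,dy$ vanishes for $|s|>T$, and whose integral is $\gamma(2\pi/T)$. As $B_T\ge0$, its transform is bounded in modulus by that integral. Replace $\chi$ by $B_T$ in (A.2) and apply Fourier inversion. □

We bound $\int G$ by Hölder's inequality and a level set estimate. This strategy comes from Halász (1977) and Ball (1986); see also Rudelson and Vershynin (2015).

**Lemma A.2.** *Let $\rho:\mathbb R\to[0,\infty)$ be continuous, even and subadditive. For every compact interval $I$ and $\eta>0$,*

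$$|\{s\in I:\rho(s)\le\eta\}|\cdot\max_I\rho\le9\eta|I|.$$

**Proof.** Call the level set $E$, and assume $|E|>0$. Choose a maximal family $s_1,\dots,s_J\in I$ for which the sets $s_j+E$ are disjoint. They lie in $I+I$, so $J\le2|I|/|E|$. By maximality, each $s\in I$ belongs to some $s_j+E-E$, and then $|\rho(s)-\rho(s_j)|\le2\eta$. The interval $\rho(I)$ thus has length at most $4J\eta$, and it contains a number at most $\eta$. Hence $\max_I\rho\le\eta(1+8|I|/|E|)\le9\eta|I|/|E|$. □

**Lemma A.3.** *If the law of $\xi$ lies in $\mathcal G(K)$, then for $u\ne0$, $T\ge1$ and real $N\ge2$,*

$$\int_{-T}^T|g_u(s)|^N\,ds\le\frac{C_TB}{|u|\sqrt N},\qquad B=Ke^{K^2/(8\pi)}.$$

**Proof.** Replacing $\xi$ by $-\xi$ if necessary, assume $u>0$. Put $\kappa=K/\sqrt{2\pi}$, so that $B=Ke^{\kappa^2/4}$, and let

$$f_u(y)=\int\chi(ux-y)\,\mu_u(dx)=e^{y-u^2/2}\,\mathbb P(u\xi\ge y).$$

Then $\int f_u=e^{-A(u)}\le1$ and $\int e^{\mathrm isy}f_u(y)\,dy=g_u(s)/(1+\mathrm is)$.

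Let $f_u^\Phi$ be this function for a standard normal $\xi$. It is the density of an $N(u^2,u^2)$ variable minus an independent standard exponential, so it is at most $1/(u\sqrt{2\pi})$. Since $K\ge2$, the bound in (E2) holds for all real $x$. Thus $f_u\le Kf_u^\Phi$, and Plancherel's identity gives

$$\sup f_u\le\frac\kappa u,\qquad\frac1{2\pi}\int\frac{|g_u(s)|^2}{1+s^2}\,ds=\int f_u^2\le\frac\kappa u. \tag{A.3}$$

Define $\rho=(1-|g_u|^2)^{1/2}$ and $\rho_*=\max_{[0,1]}\rho$. We have

$$\rho(s)^2=1-e^{-2A(u)}+2\iint\sin^2\{su(x-x')/2\}\,\mu_u(dx)\mu_u(dx').$$

By Minkowski's inequality, $\rho$ satisfies the assumptions of Lemma A.2.

*Step 1: $\rho_*\ge c\min(u,1)e^{-u^2/4}$.* Averaging the last display over $s\in[0,1]$ gives

$$\rho_*^2\ge1-e^{-2A(u)}+c\min(u^2,1)D,\qquad D=\iint\min\{(x-x')^2,1\}\,d\mu_u\,d\mu_u. \tag{A.4}$$

Let $u\ge7$. If $e^{-A(u)}\le3/4$, the claim is clear. Otherwise (A.1) gives $\mu_u(x>u-2)\ge3/4-e^{-2}>1/2$. By the Cauchy–Schwarz and Chernoff inequalities,

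$$e^{u^2/2}\mu_u(x\le u-3)\ge\mathbb E[1+u\xi;\ \xi\le u-3]\ge1-\sqrt{1+u^2}\,e^{-(u-3)^2/4}\ge\tfrac12.$$

So $D\ge e^{-u^2/2}/4$, as required.

For $u\le7$ we must show $\rho_*\ge cu$. If this fails, there are variables $\xi_k$ satisfying (E1) and numbers $u_k\in(0,7]$ along which $\rho_*/u_k\to0$. Pass to a subsequence on which $u_k$ converges and $\xi_k$ converges in law. Condition (E1) makes all exponentials of $|\xi_k|$ uniformly integrable. By (A.4), $D\to0$, so the limit law is degenerate, and it is the point mass at zero because its mean is zero. Consequently

$$0\le u_k^{-2}\log\mathbb Ee^{u_k\xi_k}\le\tfrac12\mathbb E\xi_k^2e^{7|\xi_k|}\to0.$$

Thus $A(u_k)/u_k^2\to1/2$ along this sequence, which contradicts (A.4).

*Step 2: $\rho_*\ge\frac12(1-\kappa/u)^2$ for $u>\kappa$.* Write $f=f_u$, $\bar f=\sup f$ and $f^*(y)=\sup_{z\le y}f(z)$. Since $e^{-y}f(y)$ is non-increasing, $f^*$ is Lipschitz with $(f^*)'\le f^*$. For the same reason its right derivative vanishes wherever $f<f^*$. As $f^*$ increases from $0$ to $\bar f$,

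$$\int f(\bar f-f)\ge\int(f^*)'(\bar f-f^*)=\bar f^{\,2}/2.$$

Hence $\int f^2\le\bar f-\bar f^{\,2}/2$. By (A.3),

$$\frac1\pi\int\frac{\rho(s)^2}{1+s^2}\,ds=1-2\int f^2\ge(1-\bar f)^2\ge(1-\kappa/u)^2.$$

Subadditivity gives $\rho(s)\le\min\{1,(1+|s|)\rho_*\}$. Splitting the integral at $|s|=1/\rho_*$ bounds the left side by $6\rho_*/\pi\le2\rho_*$.

*Step 3: for $0<\eta\le1/2$,*

$$|\{s\in[-T,T]:\rho(s)\le\eta\}|\le C_TB\eta/u. \tag{A.5}$$

By (A.3), the open set $O=\{s:|s|<T+1,\ \rho(s)<3/4\}$ has measure at most $C_T'\kappa/u$.

Suppose that $u>C_T'\kappa$. Each component of $O$ that meets $[-T,T]$ then has length less than one, so $\rho=3/4$ at its endpoints. Apply Lemma A.2 to the closures of these components and sum. This bounds the left side of (A.5) by $12\eta|O|$, which suffices.

Suppose that $u\le C_T'\kappa$. Lemma A.2 on $[-T,T]$ gives the bound $18T\eta/\rho_*$, so it is enough to check that $u/\rho_*\le C_TB$. If $u\le\kappa+1/\kappa$, this follows from Step 1, because $u^2\le\kappa^2+4$. If $u>\kappa+1/\kappa$, Step 2 gives $u/\rho_*\le2C_T'\kappa(1+\kappa^2)^2\le C_TB$.

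*Step 4.* Since $|g_u|^N\le e^{-N\rho^2/2}$, (A.5) shows that the set $\{\rho\le1/2\}$ contributes at most

$$\frac{C_TB}u\int_0^\infty N\eta^2e^{-N\eta^2/2}\,d\eta\le\frac{C_TB}{u\sqrt N}.$$

On its complement, $|g_u|^N\le(3/4)^{(N-2)/2}|g_u|^2$, and (A.3) gives a bound of the same form. □

**Lemma A.4.** *Let $\xi_i$ be i.i.d., non-degenerate and satisfy* (E1), *and let $u\in\mathcal Z\setminus\{0\}$. There are levels $t_k\to\infty$ such that*

$$\mathbb P\Big(\mathrm{sign}(u)\,k^{-1/2}\sum_{i\le k}\xi_i\ge t_k\Big)\Big/\bar\Phi(t_k)\to\ell(u).$$

**Proof.** Assume $u>0$. Since $A'(u)=0$, $\mu_u$ is a probability law with mean $u$ and variance $v(u)$. Let $W_k=\sum_{i\le k}\xi_i$. If $d=0$, put $y_k=0$. Otherwise choose $y_k\in[0,d)$ so that $ku+y_k$ lies on the lattice carrying $W_k$. Taking expectations under $\mu_u^{\otimes k}$,

$$\mathbb P(W_k\ge ku+y_k)=e^{-ku^2/2-uy_k}\,\mathbb E_u\chi\{u(W_k-ku-y_k)\}\sim\frac{\gamma(ud)\,e^{-ku^2/2-uy_k}}{u\sqrt{2\pi kv(u)}}.$$

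For $d=0$, this is the theorem of Bahadur and Ranga Rao (1960). For $d>0$, it follows by summing a geometric series. Indeed, by the lattice local limit theorem, the $\mu_u^{\otimes k}$-probability that $W_k=ku+y_k+jd$ is asymptotic to $d/\sqrt{2\pi kv(u)}$ for each $j$, and is $O(k^{-1/2})$ uniformly in $j$.

Now take $t_k=(ku+y_k)/\sqrt k$, for which $\bar\Phi(t_k)\sim e^{-ku^2/2-uy_k}/(u\sqrt{2\pi k})$. □

**Proof of Theorem 2.4.** *Upper bound.* We may assume $t\ge1$, so that $\bar\Phi(t)\ge ce^{-t^2/2}/t$. If some $a_i^2>1/2$, integrate first over $x_i$ in (A.2). By (A.3), the probability is at most $\sqrt2\kappa e^{-t^2/2}/t$.

Otherwise put $N_i=a_i^{-2}\ge2$. Then $\sum_i1/N_i=1$ and $|u_i|\sqrt{N_i}=t$. Hölder's inequality and Lemma A.3 give

$$\int_{-1}^1G\le\prod_i\Big(\int_{-1}^1|g_i|^{N_i}\Big)^{1/N_i}\le\frac{CB}t,$$

and Lemma A.1 completes the bound.

For the last assertion of the theorem, note that (E1) for the normalized sum of $k$ copies implies (E1) for $\xi_1$. Moreover, $g_u^k$ is the function $g$ attached to that sum at the parameter $u\sqrt k$. Hence the conclusion of Lemma A.3 holds for $\xi_1$ whenever $N\ge2k$, and the same Hölder argument applies.

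*Lower bound.* The normal law shows that $C(K)\ge1$, so we may assume that $K$ is large. Define $b>1$ by $K=\sqrt{2\pi}(b+1/b)$. Let $\xi$ take each of the values $\pm b$ with probability

$$\omega=\inf_{u>0}\frac{e^{u^2/2}-1}{2\cosh bu-2}\le\frac1{2b^2},$$

and vanish otherwise. Then (E1) holds, and the Chernoff bound gives $\omega\le e^{-b^2/2}\le K\bar\Phi(b)$. Thus the law of $\xi$ lies in $\mathcal G(K)$.

The quotient defining $\omega$ is at least $e^{-b}/(2b^2)$ for $u\le1$. For $u\ge1$ it is at least $(1-e^{-1/2})e^{-b^2/2}e^{(u-b)^2/2}$. The infimum is therefore attained at some $u$ with $|u-b|\le2$, and $u\in\mathcal Z$.

The law $\mu_u$ has mean $u$ and puts mass at most $e^{-u^2/2}$ off the point $b$. It follows that $|u-b|\le2be^{-u^2/2}$, so $u^2=b^2+o(1)$. It also follows that $v(u)\le4b^2e^{-u^2/2}$. The span is $b$, and Lemma A.4 yields

$$C(K)\ge\ell(u)\ge\frac{ub}{\sqrt{v(u)}}\ge cbe^{b^2/4}\ge cKe^{K^2/(8\pi)}.\qquad□$$

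**Proof of Theorem 2.5.** Condition (E3) implies (E2), so the limit superior is finite by Theorem 2.4. It is at least $L(F)$ by Lemma A.4 and, for $u=0$, by the central limit theorem. For the reverse inequality, take any sequence $t\to\infty$ with unit vectors $a=a(t)$ along which the ratio converges. We pass to subsequences freely.

*Step 1: removing large weights.* Fix $\delta,\eta\in(0,1)$. Choose $x_0\ge0$ such that $\mathbb P(\pm\varepsilon_1\ge x)\le(1+\eta)\bar\Phi(x)$ for $x\ge x_0$. Suppose that $|a_1|\ge\delta$. Let $W$ be the sum of the other terms, some of which may already have been replaced by normal ones. Conditioning on $W$ gives, for an independent standard normal $\zeta$,

$$\mathbb P(a_1\varepsilon_1+W\ge t)\le(1+\eta)\mathbb P(a_1\zeta+W\ge t)+\mathbb P(W>t-x_0).$$

The last term is at most $\exp\{-(t-x_0)^2/(2-2\delta^2)\}=o(\bar\Phi(t))$.

There are at most $\delta^{-2}$ weights with $|a_i|\ge\delta$, and $\eta$ is arbitrary. Replacing all of these variables by normal ones therefore costs a factor $1+o(1)$ and an additive term $o(\bar\Phi(t))$, uniformly in $a$. The same holds if $\delta\to0$ sufficiently slowly. A normal summand can be split into arbitrarily small independent ones. We may thus assume that $\max_i|a_i|\to0$, that each variable has law $F$ or is standard normal, and that $|u_i|\le1/t$ for the normal variables so introduced.

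*Step 2: reduction to near equality in* (E1). Write $A_i$ and $v_i$ for the values of $A$ and $v$ attached to the $i$th variable at $u_i$. Hölder's inequality and Lemma A.3, with $N=1/(2a_i^2)$, give for each fixed $T$

$$\int_{-T}^TG^{1/2}\le C_T/t. \tag{A.6}$$

Also $G\le\exp(-\sum_iA_i)$. If $\sum_iA_i\to\infty$, Lemma A.1 shows that the ratio tends to zero. We may therefore assume that $\sum_iA_i$ is bounded, so that $\sum_ia_i^2A_i\to0$. Choose $\eta_t\to0$ such that $J=\{i:A_i\le\eta_t\}$ satisfies $\sum_{i\in J}a_i^2\to1$.

Following Pinelis (2012), we encode the weights as a measure. Along a subsequence, $\sum_{i\in J}a_i^2\delta_{u_i}$ converges weakly to a probability measure $Q$ on $[-\infty,\infty]$. By continuity of $A$, the finite points of its support lie in $\mathcal Z$.

*Step 3: the points at infinity.* We claim that if $|u|\to\infty$ and $A(u)\to0$, then for each fixed $T$,

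$$v(u)\to1,\qquad\sup_{|s|\le T}\big|g_u(s)-e^{\mathrm isu^2-s^2u^2/2}\big|\to0. \tag{A.7}$$

Take $u>0$; the other sign is treated in the same way. With $\eta$ and $x_0$ as in Step 1, we have $f_u\le(1+\eta)f_u^\Phi$ on $[x_0u,\infty)$. The integral of $f_u$ over the complement is at most $e^{x_0u-u^2/2}$. Hence $\int(f_u-f_u^\Phi)_+\to0$. Since $\int f_u\to1=\int f_u^\Phi$, we obtain $\|f_u-f_u^\Phi\|_1\to0$.

Taking Fourier transforms proves the second claim in (A.7). Setting $s=\theta/u$ shows that $\mu_u$, shifted by $-u$, converges weakly to $N(0,1)$. By (A.1) the moments converge too, which proves the first claim.

Define $v(\pm\infty)=1$. Then $v$ is continuous on the support of $Q$. The $v_i$, $i\in J$, are uniformly bounded by (A.1), and $v_i\to v(u)$ along any choice of $i\in J$ with $u_i\to u\in[-\infty,\infty]$. Therefore

$$\sum_{i\in J}a_i^2v_i\to\bar v=\int v\,dQ.$$

Let $u_*$ minimize $v$ on the support of $Q$, so that $\bar v\ge v(u_*)>0$. If $u_*$ is finite and $|u_*|d>0$, fix $T<2\pi/(|u_*|d)$. Otherwise fix any $T>0$.

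*Step 4: small frequencies.* By (A.1), the normalized measures $\mu_i$, $i\in J$, have uniformly bounded third absolute central moments. A Taylor expansion of their squared characteristic moduli gives

$$|g_i(s)|\le\exp\{-v_iu_i^2s^2/2+C|u_is|^3\},\qquad i\in J. \tag{A.8}$$

Thus $\limsup G(x/t)\le e^{-\bar vx^2/2}$ for each fixed $x$.

*Step 5: the other frequencies.* There are an open neighborhood $U$ of $u_*$ and $c>0$ such that, for large $t$,

$$|g_i(s)|\le\exp\{-c\min(u_i^2s^2,1)\}\qquad(i\in J,\ u_i\in U,\ |s|\le T). \tag{A.9}$$

To see this, first choose $U$ so that these indices have $v_i\ge v(u_*)/2$. Then (A.8) gives (A.9) when $|u_is|\le\theta_0$, for some $\theta_0>0$. When $|u_is|>\theta_0$, we only need $|g_i(s)|$ to be bounded away from one. This holds after shrinking $U$, in each of three cases.

- If $u_*=0$, the range $|u_is|>\theta_0$ is empty for small $U$.
- If $u_*=\pm\infty$, the bound follows from (A.7).
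- Otherwise, $\mu_{u_*}$ has the same span as $F$, so $|g_{u_*}(s)|<1$ for $0<|s|\le T$ by the choice of $T$. The bound follows from compactness and the joint continuity of $g_u(s)$.

The indices in (A.9) eventually have total squared weight at least some $w>0$, because $u_*$ lies in the support of $Q$. For fixed $y>0$ and large $t$, we have $y\max_i|a_i|\le1$. Hence $G(s)\le e^{-cwy^2}$ for $y/t\le|s|\le T$. By (A.6),

$$t\int_{y/t\le|s|\le T}G\le C_Te^{-cwy^2/2}.$$

Apply Step 4 and the reverse Fatou lemma on $|x|\le y$, and then let $y\to\infty$. This gives $\limsup t\int_{-T}^TG\le\sqrt{2\pi/\bar v}$. Since $\bar\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$, Lemma A.1 bounds the limiting ratio by $\gamma(2\pi/T)/\sqrt{v(u_*)}$.

Finally, let $T$ increase to the end of its permitted range. The bound becomes $\ell(u_*)$ if $u_*$ is finite, and $1=\ell(0)$ otherwise. In both cases it is at most $L(F)$. □

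## References

Bahadur, R.R., Ranga Rao, R., 1960. On deviations of the sample mean. Ann. Math. Statist. 31, 1015–1027.

Ball, K., 1986. Cube slicing in $\mathbb R^n$. Proc. Amer. Math. Soc. 97, 465–473.

Benjamini, Y., Hochberg, Y., 1995. Controlling the false discovery rate: a practical and powerful approach to multiple testing. J. Roy. Statist. Soc. B 57, 289–300.

Benjamini, Y., Yekutieli, D., 2001. The control of the false discovery rate in multiple testing under dependency. Ann. Statist. 29, 1165–1188.

Bentkus, V., Dzindzalieta, D., 2015. A tight Gaussian bound for weighted sums of Rademacher random variables. Bernoulli 21, 1231–1237.

Bobkov, S.G., Götze, F., 2024. Central limit theorem for Rényi divergence of infinite order. arXiv:2402.02259.

Buldygin, V.V., Kozachenko, Yu.V., 2000. Metric Characterization of Random Variables and Random Processes. American Mathematical Society, Providence.

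Bunea, F., Wegkamp, M.H., Auguste, A., 2006. Consistent variable selection in high dimensional regression via multiple testing. J. Statist. Plann. Inference 136, 4349–4364.

Efron, B., 1969. Student's $t$-test under symmetry conditions. J. Amer. Statist. Assoc. 64, 1278–1302.

Fan, J., Hall, P., Yao, Q., 2007. To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? J. Amer. Statist. Assoc. 102, 1282–1288.

Graham, S.W., Vaaler, J.D., 1981. A class of extremal functions for the Fourier transform. Trans. Amer. Math. Soc. 265, 283–302.

Halász, G., 1977. Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar. 8, 197–211.

He, X., Tkocz, T., Wyczesany, K., 2023. A sharp Gaussian tail bound for sums of uniforms. arXiv:2305.06235.

Hommel, G., 1983. Tests of the overall hypothesis for arbitrary dependence structures. Biometrical J. 25, 423–430.

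Huber, P.J., 1973. Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Statist. 1, 799–821.

Liu, W., Shao, Q.-M., 2014. Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. Ann. Statist. 42, 2003–2025.

Pinelis, I., 1994. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. Ann. Statist. 22, 357–368.

Pinelis, I., 2012. An asymptotically Gaussian bound on the Rademacher tails. Electron. J. Probab. 17, no. 35.

Rudelson, M., Vershynin, R., 2015. Small ball probabilities for linear images of high-dimensional distributions. Int. Math. Res. Not. 2015, 9594–9617.

Talagrand, M., 1995. The missing factor in Hoeffding's inequalities. Ann. Inst. H. Poincaré Probab. Statist. 31, 689–702.
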